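# MULTIOBJECTIVE SYMMETRIC DUALITY WITHOUT MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

A short proof is given of the strong duality theorems of Gulati, Husain and Ahmed for Wolfe and Mond-Weir type multiobjective symmetric dual problems. Their hypotheses are kept: restricted invexity or pseudo-invexity, a definite Hessian and linearly independent gradients. The Fritz John conditions are replaced by a single feasible ray, found by solving a square linear system.

## 1. INTRODUCTION

The study of dual pairs in which each problem is the dual of the other began with the quadratic programs of Dorn [6]. Dantzig, Eisenberg and Cottle [4] treated a convex-concave scalar kernel, Mond and Weir [11] gave a pair suited to pseudoconvex-pseudoconcave kernels, and Weir and Mond [14] carried both models over to several objectives.

Following Smart and Mond [13], Gulati, Husain and Ahmed [8] replaced convexity in the multiobjective models by a restricted form of the invexity of Hanson [9], and dropped the nonnegativity constraints. Their main result is a strong duality theorem for the Wolfe pair [8, Theorem 2], with a counterpart for the Mond-Weir pair [8, Theorem 5]. Each proof invokes the Fritz John conditions of Craven [3], eliminates four multipliers from seven or eight relations, and excludes the degenerate case. Many variants have since appeared, for example [1, 5, 15]. All the proofs known to us in this literature begin with a multiplier rule.

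In this paper we prove both theorems under their original hypotheses, using no multiplier rule, separation theorem or implicit function theorem. We move from the given solution along a ray on which all the objectives change at the same rate. For the Wolfe pair this rate is, up to an arbitrarily small error,

$$-\|\nabla_x(\lambda^TK)\|^2-\big(y^T\nabla_y(\lambda^TK)\big)^2 .$$

Weak efficiency forces both terms to vanish, and this gives dual feasibility and equality of the objectives together. The weak and converse duality theorems are also proved, and they are numbered as in [8]. Self duality is not considered.

The ingredients are classical. Using a nonsingular Hessian to control a gradient constraint goes back to scalar converse duality (see [10, Chapter 8]). Tilting a direction into the interior of the constraints is the device of feasible direction methods [16], and lowering all objectives equally is familiar from the scalarisation of Pascoletti and Serafini [12]. Our solvability argument is the standard one for saddle point matrices [2], and corresponds to the use of definiteness in [8]. The weak duality arguments are those of [8], and Lemma 1 is due to Geoffrion [7]. What we contribute is the choice of ray and the resulting proof of strong duality.

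## 2. PREREQUISITES

Inequalities between vectors, weak or strict, are meant in every component, and $e$ is the vector of ones of the appropriate size. The kernel $K:R^n\times R^m\to R^p$ is twice differentiable. Its second derivatives need not be continuous. Gradients are columns, so that $\nabla_xK$ is $n\times p$ and $\nabla_yK$ is $m\times p$.

**DEFINITION 1.** Consider the minimisation of $f:X\to R^p$. A point $x_0\in X$ is *weak efficient* if no $x\in X$ has $f(x)<f(x_0)$. It is *properly efficient* [7] if there is $M>0$ such that, whenever $x\in X$ and $f^i(x)<f^i(x_0)$, some $j$ satisfies

$$f^j(x)>f^j(x_0)\quad\text{and}\quad f^i(x_0)-f^i(x)\le M\big(f^j(x)-f^j(x_0)\big).$$

(This condition includes efficiency.) For maximisation, replace $f$ by $-f$.

**DEFINITION 2.** Let $\eta:R^n\times R^n\to R^n$. A differentiable $\phi:R^n\to R$ is *invex* with respect to $\eta$ if $\phi(x)-\phi(u)\ge\eta(x,u)^T\nabla\phi(u)$ for all $x,u$. It is *pseudo-invex* with respect to $\eta$ if $\eta(x,u)^T\nabla\phi(u)\ge0$ always implies $\phi(x)\ge\phi(u)$. A vector function is invex with respect to $\eta$ if each component is.

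**LEMMA 1.** (Geoffrion [7].) *If $\lambda>0$ and $x_0$ minimises $\lambda^Tf$ on $X$, then $x_0$ is properly efficient.*

PROOF: Suppose $\delta=f(x)-f(x_0)$ has $\delta^i<0$, and let $\delta^j$ be its largest component. Since $\lambda^T\delta\ge0$,

$$0<-\lambda^i\delta^i\le\sum_{k\ne i}\lambda^k\delta^k\le\delta^j\sum_{k\ne i}\lambda^k .$$

Thus $\delta^j>0$, and $M=\lambda^Te/\min_k\lambda^k$ serves. □

We write $g(x,y,\lambda)=\nabla_y(\lambda^TK)(x,y)$. At a given point $(x_0,y_0,\lambda_0)$, put

$$A=\nabla_xK,\qquad B=\nabla_yK,\qquad a=A\lambda_0,\qquad g_0=B\lambda_0,$$

and let $C$ and $H=\nabla_{yy}(\lambda_0^TK)$ be the Jacobian matrices of $g$ in $x$ and in $y$. Thus $a=\nabla_x(\lambda_0^TK)(x_0,y_0)$ and $g_0=g(x_0,y_0,\lambda_0)$. For $w\in R^m$ and $\mu\in R^p$, consider the ray

$$z(t)=(x_0-ta,\ y_0+tw,\ \lambda_0+t\mu),\qquad t\ge0 .$$

A prime denotes the derivative along this ray at $t=0$. By the chain rule,

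$$g'=Hw+B\mu-Ca,\qquad K'=B^Tw-A^Ta. \tag{1}$$

In particular $\lambda_0^TK'=g_0^Tw-\|a\|^2$, so the product rule gives

$$(y^Tg)'=\lambda_0^TK'+\|a\|^2+y_0^Tg'. \tag{2}$$

## 3. WOLFE TYPE SYMMETRIC DUALITY

The first pair studied in [8] is the following.

PRIMAL PROBLEM.

$$\begin{aligned}\text{(WP):}\quad&\text{Minimise } && K(x,y)-\big[y^T\nabla_y(\lambda^TK)(x,y)\big]e\\ &\text{subject to } && \nabla_y(\lambda^TK)(x,y)\le0,\quad\lambda>0,\quad\lambda^Te=1.\end{aligned}$$

DUAL PROBLEM.

$$\begin{aligned}\text{(WD):}\quad&\text{Maximise } && K(u,v)-\big[u^T\nabla_x(\lambda^TK)(u,v)\big]e\\ &\text{subject to } && \nabla_x(\lambda^TK)(u,v)\ge0,\quad\lambda>0,\quad\lambda^Te=1.\end{aligned}$$

Their feasible sets are denoted by $Z$ and $W$. The weight $\lambda$ is one of the variables. A subscript $\lambda_0$ on the name of a problem means that $\lambda$ is held at $\lambda_0$.

**THEOREM 1.** (Weak Duality.) *Suppose that every $K(\cdot,y)$ is invex with respect to $\eta$ and every $-K(x,\cdot)$ is invex with respect to $\xi$. Suppose also that $\eta(x,u)+u\ge0$ and $\xi(v,y)+y\ge0$ for all $(x,y,\lambda)\in Z$ and $(u,v,\lambda)\in W$. Then, for all such points,*

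$$\lambda^T\Big[K(u,v)-\big(u^T\nabla_x(\lambda^TK)(u,v)\big)e\Big]\le\lambda^T\Big[K(x,y)-\big(y^T\nabla_y(\lambda^TK)(x,y)\big)e\Big].$$

PROOF: Put $L=\lambda^TK$. Then

$$\begin{aligned}L(u,v)-u^T\nabla_xL(u,v)&\le L(u,v)+\eta(x,u)^T\nabla_xL(u,v)\\ &\le L(x,v)\\ &\le L(x,y)+\xi(v,y)^T\nabla_yL(x,y)\\ &\le L(x,y)-y^T\nabla_yL(x,y).\end{aligned}$$

The outer steps use feasibility and the sign conditions, and the inner steps use invexity. As $\lambda^Te=1$, this is the assertion. □

**THEOREM 2.** (Strong Duality.) *In addition to the hypotheses of Theorem 1, suppose that*

- (A1) *$(x_0,y_0,\lambda_0)$ is weak efficient for (WP),*
- (A2) *$\nabla_{yy}(\lambda_0^TK)(x_0,y_0)$ is positive or negative definite, and*
- (A3) *the vectors $\nabla_yK^1(x_0,y_0),\dots,\nabla_yK^p(x_0,y_0)$ are linearly independent.*

*Then $(x_0,y_0)$ is properly efficient for $(WD)_{\lambda_0}$, and both objectives equal $K(x_0,y_0)$ there.*

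PROOF: Put $\theta=y_0^Tg_0$ and let $\varepsilon>0$. We choose $w$, $\mu$ and a scalar $\sigma$ so that

$$g'=\theta g_0-\varepsilon e,\qquad K'=\sigma e,\qquad e^T\mu=0. \tag{3}$$

By (1), these are $m+p+1$ linear equations in as many unknowns. They are solvable because the homogeneous system

$$Hw+B\mu=0,\qquad B^Tw=\sigma e,\qquad e^T\mu=0 \tag{4}$$

has only the zero solution. Indeed, (4) gives $w^THw=-\sigma e^T\mu=0$, so $w=0$ by (A2). Then $\sigma=0$, and $\mu=0$ by (A3).

For small $t>0$ the point $z(t)$ is feasible, since $\lambda_0+t\mu$ is positive with sum $1$ and

$$g(z(t))=(1+t\theta)g_0-t\varepsilon e+o(t)\le0 .$$

By (2), (3) and $\lambda_0^Te=1$, the objective of (WP) has derivative

$$K'-(y^Tg)'e=\big(\varepsilon\,y_0^Te-\|a\|^2-\theta^2\big)e .$$

By (A1), its components cannot all be negative. Hence $\|a\|^2+\theta^2\le\varepsilon\,y_0^Te$ for every $\varepsilon>0$, and so $a=0$ and $\theta=0$.

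Therefore $(x_0,y_0,\lambda_0)\in W$, and both objectives equal $K(x_0,y_0)$. By Theorem 1, $(x_0,y_0)$ maximises the $\lambda_0$-weighted sum of the objectives of $(WD)_{\lambda_0}$. Lemma 1 completes the proof. □

REMARK 1. Assumptions (A2) and (A3) enter only through the nonsingularity of (4), and may be replaced by it. Thus, given (A2), affine independence of the gradients is enough. For $p=1$, both assumptions may be replaced by nonsingularity of $H$.

**THEOREM 3.** (Converse Duality.) *In addition to the hypotheses of Theorem 1, suppose that*

- (B1) *$(u_0,v_0,\lambda_0)$ is weak efficient for (WD),*
- (B2) *$\nabla_{xx}(\lambda_0^TK)(u_0,v_0)$ is positive or negative definite, and*
- (B3) *the vectors $\nabla_xK^1(u_0,v_0),\dots,\nabla_xK^p(u_0,v_0)$ are linearly independent.*

*Then $(u_0,v_0)$ is properly efficient for $(WP)_{\lambda_0}$.*

PROOF: Passing to the kernel $\widetilde K(y,x)=-K(x,y)$ interchanges the two problems, with their objectives negated, and interchanges $\eta$ and $\xi$. It preserves the hypotheses of Theorem 1. Apply Theorem 2 to $\widetilde K$ at $(v_0,u_0,\lambda_0)$. □

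## 4. MOND-WEIR TYPE SYMMETRIC DUALITY

Formulae (1) and (2) also settle the second pair of [8].

PRIMAL PROBLEM.

$$\begin{aligned}\text{(MP):}\quad&\text{Minimise } && K(x,y)\\ &\text{subject to } && \nabla_y(\lambda^TK)(x,y)\le0,\quad y^T\nabla_y(\lambda^TK)(x,y)\ge0,\quad\lambda>0.\end{aligned}$$

DUAL PROBLEM.

$$\begin{aligned}\text{(MD):}\quad&\text{Maximise } && K(u,v)\\ &\text{subject to } && \nabla_x(\lambda^TK)(u,v)\ge0,\quad u^T\nabla_x(\lambda^TK)(u,v)\le0,\quad\lambda>0.\end{aligned}$$

**THEOREM 4.** (Weak Duality.) *Let $(x,y,\lambda)$ be feasible for (MP) and $(u,v,\lambda)$ for (MD). Suppose that $\lambda^TK(\cdot,v)$ and $-\lambda^TK(x,\cdot)$ are pseudo-invex with respect to $\eta$ and $\xi$ respectively, and that $\eta(x,u)+u\ge0$ and $\xi(v,y)+y\ge0$. Then $\lambda^TK(u,v)\le\lambda^TK(x,y)$.*

PROOF: With $L=\lambda^TK$, feasibility and the sign conditions give

$$\eta(x,u)^T\nabla_xL(u,v)\ge-u^T\nabla_xL(u,v)\ge0,$$
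$$-\xi(v,y)^T\nabla_yL(x,y)\ge y^T\nabla_yL(x,y)\ge0 .$$

Pseudo-invexity now yields $L(u,v)\le L(x,v)\le L(x,y)$. □

**THEOREM 5.** (Strong Duality.) *Suppose that the hypotheses of Theorem 4 hold for all feasible pairs with $\lambda=\lambda_0$, and that*

- (C1) *$(x_0,y_0,\lambda_0)$ is weak efficient for (MP),*
- (C2) *$\nabla_{yy}(\lambda_0^TK)(x_0,y_0)$ is positive or negative definite, and*
- (C3) *the vectors $\nabla_yK^1(x_0,y_0),\dots,\nabla_yK^p(x_0,y_0)$ are linearly independent.*

*Then $(x_0,y_0)$ is properly efficient for $(MD)_{\lambda_0}$.*

PROOF: Given $\varepsilon>0$, choose $w$ and $\mu$ so that

$$g'=-\varepsilon e,\qquad K'=-\varepsilon e. \tag{5}$$

By (1), this is again a square linear system. Its homogeneous form $Hw+B\mu=0$, $B^Tw=0$ gives $w^THw=0$, so $w=0$ by (C2) and $\mu=0$ by (C3). Hence (5) is solvable, and (2) becomes

$$(y^Tg)'=\|a\|^2-\varepsilon\,(\lambda_0^Te+y_0^Te).$$

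If $a\ne0$, fix $\varepsilon$ so small that this is positive. For small $t>0$, passing from $z(0)$ to $z(t)$ then increases $y^Tg$, strictly decreases every component of $g$ and of $K$, and keeps $\lambda$ positive. This contradicts (C1).

Thus $a=0$, and $(x_0,y_0)$ is feasible for $(MD)_{\lambda_0}$. It maximises $\lambda_0^TK$ over that feasible set by Theorem 4, and Lemma 1 applies. □

**THEOREM 6.** (Converse Duality.) *Suppose that the hypotheses of Theorem 4 hold for all feasible pairs with $\lambda=\lambda_0$, that $(u_0,v_0,\lambda_0)$ is weak efficient for (MD), and that (B2) and (B3) hold. Then $(u_0,v_0)$ is properly efficient for $(MP)_{\lambda_0}$.*

PROOF: The kernel $\widetilde K(y,x)=-K(x,y)$ interchanges (MP) and (MD), with their objectives negated, and preserves the hypotheses of Theorem 4 with $\eta$ and $\xi$ interchanged. Apply Theorem 5 to $\widetilde K$ at $(v_0,u_0,\lambda_0)$. □
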